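# When Exact Matching Is Necessary for Community Recovery: A Sharp Threshold for Multiple High-Dimensional Correlated Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact community recovery from a fixed number $K$ of shuffled databases that describe the same $n$ nodes. Each database is a symmetric two-component Gaussian mixture in dimension $d=\omega(\log n)$, and any two have the same correlation $\rho\asymp\sqrt{\log n/d}$. For $K=2$, Yang and Chung recovered the communities by exact matching followed by averaging. They asked whether exact matching is needed, and what happens with more databases. We determine the sharp threshold in this regime, except at the exact matching threshold itself. Let $\lambda$ measure the correlation, normalized so that exact matching becomes possible at $\lambda=1$, and let $c\log n$ be the signal-to-noise ratio of the correctly averaged attributes. For an unknown, uniformly random mean direction, the critical value of $c$ is $2$ if $\lambda>1$, is $2(\sqrt{(K-1)\lambda}+\sqrt{1-\lambda})^2$ if $1-1/K\le\lambda<1$, and is $2K$ if $0<\lambda\le1-1/K$. It therefore jumps by a factor $K-1$ at $\lambda=1$. In particular, for $K\ge3$ and $2<c\le2(K-1)$, community recovery and exact matching have the same threshold, although almost all nodes can be matched well below it. This does not happen in correlated stochastic block models. The results are information-theoretic: we do not give an efficient estimator.

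## I. Introduction

Community recovery asks for the hidden class of every node in a graph or database. When the same nodes appear in several correlated data sets, the additional observations should make this easier. Node identities are often missing, however, so the data sets must be aligned before they can be combined.

Yang and Chung [1] studied this problem for nodes with correlated Gaussian attributes. They match two databases exactly and then average the two attributes of each node. Under their matching conditions, this attains the threshold that would hold if the correspondence were known. Their second open problem asks whether exact matching is needed, and suggests that recovery should remain possible a constant factor below the matching threshold. Their fourth asks how to combine more than two data sets.

There is good evidence for the suggestion. For correlated Stochastic Block Models (SBMs), the corresponding statement holds for any fixed number of graphs [3], [4]. Moreover, Gaussian databases can be matched up to $o(n)$ errors well below the exact matching threshold [8], [10].

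We show that the suggestion nevertheless fails for three or more equally correlated Gaussian mixtures in dimension $d=\omega(\log n)$. With $K$ databases, exact matching lowers the required signal-to-noise ratio (SNR) by a factor $K$. Below the exact matching threshold, correlation can lower it by a factor of at most $K/(K-1)$. Thus the exact matching hypothesis in the approach of [1] cannot be weakened by any constant factor without losing most of the gain.

### A. Models

Fix $K\ge2$. The labels $\sigma_1,\dots,\sigma_n$ are independent and uniform in $\{\pm1\}$. The unknown mean $\mu$ is uniform on $\{\mu\in\mathbb R^d:\|\mu\|^2=R\}$. Node $i$ has attributes
$$x_i^k=\mu\sigma_i+z_i^k\quad(k\in[K]),\qquad (z_i^1,\dots,z_i^K)\sim P_\rho:=\mathcal N(0,\Sigma_\rho\otimes I_d),$$
where $\Sigma_\rho=(1-\rho)I_K+\rho\mathbf 1\mathbf 1^\top$, $\rho>0$, and the noise is independent across nodes. Database $k$ has rows $x_1^k,\dots,x_n^k$. We observe the first database in order, and each other database after an independent uniform permutation of its rows. For $K=2$ this is the correlated Gaussian Mixture Model (GMM) of [1], with the spherical prior used there for the contextual model.

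*Exact matching* means recovering all the permutations with high probability. *Exact community recovery* means recovering $\sigma$, up to a global sign, with high probability. Estimators may use $K$, $R$ and $\rho$.

Throughout, we assume that for constants $\lambda,c\in(0,\infty)$,
$$\frac d{\log n}\to\infty,\qquad \frac{(K-1)d\rho^2}{4\log n}\to\lambda,\qquad \frac{(KR)^2}{(KR+d/n)\log n}\to c. \tag{1}$$
There is no upper bound on $d$. Since $\rho\to0$, for $K=2$ the quantity $\lambda\log n$ is asymptotic to $\frac d4\log\frac1{1-\rho^2}$, and $c$ is the parameter called $c'$ in [1].

### B. Prior Works

**1) Exact matching.** Dai, Cullina and Kiyavash [7] found the exact matching threshold for two Gaussian databases. In [8] they bounded the number of errors below it, and proved a matching converse for a model with independent edge weights. Their elliptic error exponent is the case $K=2$ of the exponent $\gamma_*$ below. Wee, Yang, Fan and Mao [9] proved an all-or-nothing transition for two databases and showed that more databases help.

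Wang and Hu [10, Theorems 1–3] settled the matching thresholds for fixed $K$. In our normalization, almost exact matching has threshold $\lambda=1-1/K$ and exact matching has threshold $\lambda=1$. They also showed that a rare subpopulation of weakly correlated nodes can obstruct exact matching [10, Section 5]. The models in [7]–[10] have no community recovery task.

**2) Community recovery.** The threshold for one GMM is $R^2/(R+d/n)=2\log n$ [5], [6]. For $K=2$, the results of [1] give recovery when $\lambda>1$ and $c>2$, and impossibility when $c<2$.

For correlated SBMs, Rácz and Sridhar [2] introduced the strategy of matching and then merging. The sharp threshold is due to Gaudio, Rácz and Sridhar [3] for two graphs, and to Rácz and Zhang [4] for $K$ graphs. Table I compares these results with ours. There $s$ is the subsampling probability, the parent graph has edge probabilities $a\log n/n$ and $b\log n/n$, $T_c=(a+b)/2$, and $D_+=(\sqrt a-\sqrt b)^2/2$.

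**Table I.** Conditions for exact matching and exact community recovery. The GMM rows assume (1).

| Model | Exact matching | Exact community recovery |
|---|---|---|
| $K$ correlated SBMs [4] | $s(1-(1-s)^{K-1})T_c>1$ | $(1-(1-s)^K)D_+>1$ and $s(1-(1-s)^{K-1})T_c+s(1-s)^{K-1}D_+>1$ (sharp) |
| Two correlated GMMs [1] | $\lambda>1$ | $c>2$, provided $\lambda>1$ |
| $K$ correlated GMMs (this paper) | $\lambda>1$, as in [10] | $c>2\Gamma_K(\lambda)$ (sharp for $\lambda\ne1$) |

For $0<s<1$, the term $s(1-s)^{K-1}D_+$ always leaves room for community recovery below the exact matching threshold.

### C. Our Contributions

Define
$$\Gamma_K(\lambda)=\begin{cases}K,&0<\lambda\le1-1/K,\\[2pt] \big(\sqrt{(K-1)\lambda}+\sqrt{1-\lambda}\big)^2,&1-1/K\le\lambda<1,\\[2pt] 1,&\lambda>1.\end{cases} \tag{2}$$
Under (1), and for $\lambda\ne1$, we prove that the threshold for exact community recovery is $c=2\Gamma_K(\lambda)$. Thus $\Gamma_K(\lambda)$ is the factor in SNR lost by not knowing the permutations. The middle branch decreases strictly from $K$ to $K-1$, so $\Gamma_K$ is discontinuous at $\lambda=1$ exactly when $K\ge3$.

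The branch $\lambda>1$ is the expected extension of [1]. Our main contribution is the range $\lambda<1$, where neither direction follows from a count of matching errors. For the converse, a node may be impossible to match while the label of its partners can still be inferred, and this must be ruled out. For achievability, an almost exact matching does not say which of its matches are wrong, and averaging over a single wrong match can destroy exact recovery.

### D. Notation

Set
$$N=Kn,\qquad r=c/K,\qquad \beta=\frac{2\lambda}{K-1},\qquad \gamma_*=\frac{\Gamma_K(\lambda)}K,\qquad M=R+\frac dN.$$
Then (1) gives
$$\frac{d\rho^2}2\sim\beta\log n,\qquad \frac{R^2}M\sim r\log n,\qquad R\asymp\log n+\sqrt{\frac{d\log n}n},\qquad \rho R=o(\log n). \tag{3}$$
The threshold $c=2\Gamma_K(\lambda)$ is the same as $r=2\gamma_*$.

Let $V$ be the set of all $N$ rows. Row $v$ has attribute $x_v$, noise $z_v$ and label $\sigma_v$. A *tuple* is the set of the $K$ rows of one node. A pair of rows is *true* if it lies in a tuple, and *false* otherwise.

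For fixed $\eta\in(0,1)$, let $\mathsf T$ be the channel $y\mapsto\sqrt{1-\eta}\,y+\sqrt\eta\,w$, where $w$ is standard Gaussian of the same dimension as $y$. We write $P\mathsf T$ for its output law on input law $P$, so $P_\rho\mathsf T=P_{(1-\eta)\rho}$. We write $\mathrm{KL}$ for relative entropy and "w.h.p." for "with probability $1-o(1)$". Implicit constants may depend on all fixed parameters.

## II. Correlated Gaussian Mixture Models with $K$ Databases

**Theorem 1 (Achievability for Exact Community Recovery).** *Fix $K\ge2$ and assume (1) with $\lambda\ne1$. If $c>2\Gamma_K(\lambda)$, there is an estimator $\hat\sigma$ with $\mathbb P(\hat\sigma=\pm\sigma)\to1$. This holds conditionally on any value of $\mu$.*

**Theorem 2 (Impossibility for Exact Community Recovery).** *Fix $K\ge2$ and assume (1) with $\lambda\ne1$. If $c<2\Gamma_K(\lambda)$, every estimator $\hat\sigma$ satisfies $\mathbb P(\hat\sigma=\pm\sigma)\to0$.*

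Since $\Gamma_K(\lambda)>K-1$ for all $\lambda<1$, we obtain the following.

**Corollary 1 (Necessity of Exact Matching).** *Fix $K\ge3$ and assume (1) with $2<c\le2(K-1)$. Exact community recovery is possible if $\lambda>1$ and impossible if $\lambda<1$.*

**Remark 1 (The Exact Matching Threshold).** The communities do not move the exact matching threshold. For $\lambda>1$, the estimator of Section V-A also recovers every tuple, as noted at the end of Section V. For $\lambda<1$, reveal $\mu$ and the labels of all rows, and keep the larger community. After centering, this is the model of [10] with between $n/2$ and $n$ nodes. The mutual information between one row and the rest of its tuple is $(2\lambda+o(1))\log n$. By [10, Theorem 3(b)], exact matching is impossible when this quantity is at most $(2-\epsilon)\log n$.

**Remark 2 (Comparison with a Single Database).** Suppose $d=o(n\log n)$. One database has threshold $R=2\log n$, while $K$ databases have threshold $R=2\gamma_*\log n$. For $K=10$, this equals $0.2\log n$ for every $\lambda>1$ and exceeds $1.8\log n$ for every $\lambda<1$. If instead $d=\omega(n\log n)$, the critical $R$ falls by a factor $\sqrt K$ even when $\lambda\le1-1/K$. That gain comes from having more rows with which to estimate $\mu$.

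**Remark 3 (Two Databases Are Exceptional).** For $K=2$, the middle branch is $\Gamma_2(\lambda)=1+2\sqrt{\lambda(1-\lambda)}$, which tends to $1$ as $\lambda\uparrow1$. So under (1), the suggestion of [1] is correct for two databases, with a margin that shrinks to zero as $c\downarrow2$. Corollary 1 shows that it extends to no larger $K$.

## III. Outline of the Proof

### A. Proof Sketch of Theorem 1

We estimate the matching and the labels together, and we allow rows to remain partly or wholly unmatched. The estimator partitions the rows into labeled blocks and maximizes an approximate log-likelihood. A complete block receives prior weight $n$. An incomplete block receives prior weight $n^\gamma$, with $\gamma$ slightly above $\gamma_*$ when $\lambda<1$.

Overlaying the estimated blocks on the true tuples gives a bipartite graph. With these weights, a nontrivial component on $t$ tuples contributes at most $n^{\gamma-\epsilon t+o(t)}$ to a first moment bound. A wrong label in the component costs a further factor $n^{-r/2}$. This gives the condition $r>2\gamma_*$.

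Our counting of error patterns is related to the exact matching proofs of [8] and [10]. From those proofs we also take the device of bounding the scores of broken true pairs separately.

### B. Proof Sketch of Theorem 2

About $n^{g}$ tuples, where $g=1-K\lambda(1-a)^2$, look as if their correlation were $a\rho$. Such a tuple carries information $K\lambda a^2\log n$, while aligning it within this subpopulation requires $(K-1)g\log n$. For $\lambda<1$, the supremum of the exponents $g$ for which the information falls short is $\gamma_*$. Marking a subpopulation and revealing everything else follows [10, Section 5] and, for graphs, [3].

If $r<2\gamma_*$, polynomially many of these tuples have a first row that is uninformative about its label. We arrange the subpopulation into many pairs of cells, one cell of each label, and hide one such row from each cell. An estimator must return each hidden row to the correct cell. We show that it fails on each pair with probability at least $n^{-o(1)}$.

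**Remark 4 (From a Global Bound to a Single Row).** A truncated second moment, in the spirit of [9], shows that a shuffled cell of $L$ tuples is within divergence $o(L\log n)$ of pure noise. This alone does not control one row given all the others. The main step is to reserve a small part of the Gaussian noise. The reserved noise turns the entropy bound into a Fisher information bound, which splits over rows. The logarithmic Sobolev inequality then bounds the conditional divergence of a single row.

## IV. Discussion and Open Problems

In the regime (1), almost exact matching is a poor substitute for exact matching once $K\ge3$. Several questions remain.

**1) The critical window.** We do not treat $\lambda=1$. It would be interesting to find the scale on which the threshold falls from $2(K-1)$ to $2$.

**2) Lower dimensions and unequal correlations.** Our proofs use $\rho\to0$ and the symmetry among the databases. We do not know for which covariance matrices the jump persists when $d=\Theta(\log n)$.

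**3) Edges together with attributes.** The threshold for $K$ correlated SBMs has no such jump. The contextual model of [1] with $K$ graphs contains both models, and we leave its threshold open.

**4) Efficient algorithms.** Our scores can be computed in polynomial time, but we maximize over partitions by exhaustive search. We do not know whether the middle branch of (2) can be attained efficiently for $K\ge3$.

## V. Proof of Theorem 1: Achievability of Exact Community Recovery

We condition on $\mu$, $\sigma$ and the permutations. The first lemma, proved in Section VII, extracts independent scores for matching and for labeling without knowledge of $\mu$.

**Lemma 1 (Scores).** *There are statistics $\hat\ell_{uv}$ and $\hat h_v$ of the data, and a deterministic sequence $\delta_n\to0$, with the following property. On an enlarged probability space, there are vectors $(\tilde z_v)$ with the same law as $(z_v)$, and i.i.d. standard normal variables $(\xi_v)$ independent of them, such that*
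$$\ell_{uv}:=\frac{\rho\langle\tilde z_u,\tilde z_v\rangle}{\log n}-\beta,\qquad h_v:=\sigma_v\Big(r+\sqrt{\frac r{\log n}}\,\xi_v\Big)$$
*satisfy w.h.p. $\max_{u\ne v}|\hat\ell_{uv}-\ell_{uv}|\le\delta_n$ and $\max_v|\varsigma\hat h_v-h_v|\le\delta_n$ for some $\varsigma\in\{\pm1\}$.*

Replacing $\hat h$ by $-\hat h$ only flips the signs of the maximizers defined below, so we may take $\varsigma=1$. For real $s$,
$$\mathbb E\,n^{-2s\sigma_vh_v}=n^{-2rs(1-s)}. \tag{4}$$

If $c>2K$, we output $\operatorname{sgn}(\hat h_v)$. By (4) with $s=1/2$, the error probability is at most $n^{1+\delta_n-r/2}+o(1)\to0$.

Assume from now on that $2\Gamma_K(\lambda)<c\le2K$. Then $\lambda>1-1/K$. Put $\gamma=0$ if $\lambda>1$, and fix $\gamma\in(\gamma_*,r/2)$ if $\lambda<1$. In both cases $\gamma<r/2\le1$. By Lemma 5(a), there is $\epsilon>0$ such that each $g\in[\gamma,1]$ has a $\theta=\theta(g)\in[0,1/2]$ with
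$$\phi_m(g,\theta):=1-g-\theta+m\theta\big(g-\lambda(1-\theta)\big)\le-\epsilon\qquad(2\le m\le K). \tag{5}$$

### A. The Estimator

A *block* is a nonempty set of rows from distinct databases. It is *complete* if it has $K$ rows. Let $\omega_g(B)=1$ for a complete block and $\omega_g(B)=g$ otherwise. Over all partitions of $V$ into blocks, with a sign $s_B$ for each block, maximize
$$\sum_B\Big(\omega_\gamma(B)+\sum_{\{u,v\}\subseteq B}\hat\ell_{uv}+s_B\sum_{v\in B}\hat h_v\Big). \tag{6}$$
Each row receives the sign of its block.

### B. Error Patterns

A *pattern of size $t$* consists of $t$ tuples and a partition of their rows into signed blocks, none of which is a tuple. Its *atoms* are the nonempty intersections of a tuple with a block. Let $m_T$ and $m_B$ be the numbers of atoms in a tuple $T$ and a block $B$. Every atom is an incomplete block. Hence $m_T\ge2$ for each tuple, and $m_B\ge2$ for each complete block. The *index* of the pattern is $j=\sum_B(m_B-1)\le Kt$.

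For $g\in[\gamma,1]$, define
$$G_T(g)=1-m_Tg+{\sum_{T}}'\ell_{uv},\qquad H_B(g)=\omega_g(B)-m_Bg+{\sum_{B}}'\ell_{uv}.$$
A primed sum runs over the pairs in the indicated set whose two rows lie in different atoms. These quantities are the gains from merging atoms into $T$ or into $B$. In particular, $H_B(g)=0$ if $m_B=1$.

Let $\theta=\theta(g)$. Put $\theta_B=1-\theta$ for complete blocks and $\theta_B=1$ for the others, and set
$$S(g)=\sum_B\theta_BH_B(g)-\theta\sum_TG_T(g).$$
In this section, $o(t)$ means a quantity bounded by $t$ times a deterministic null sequence in $n$, uniformly over patterns and $g$.

**Lemma 2 (First Moment).** *For $g\in[\gamma,1]$:*

*(a) The sum of $\mathbb E\,n^{S(g)}$ over patterns of size $t$ and index $j$ is at most $(n^g/t)^{t-j}\,n^{-\epsilon t+o(t)}$.*

*(b) The sum of $\mathbb E\,n^{-\theta\sum_TG_T(g)}$ over all choices of $t$ tuples, each divided into at least two atoms, is at most $(n^g/t)^t\,n^{-\epsilon t+o(t)}$.*

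*Proof.* The pairs occurring in the $G_T$ are true, those occurring in the $H_B$ are false, and no pair occurs twice. For weights with $\max_u\sum_v|w_{uv}|\le2K$, Lemma 6 and (3) give
$$\log_n\mathbb E\,n^{\sum w_{uv}\ell_{uv}}=\beta\sum_{\rm true}w_{uv}(w_{uv}+1)+\beta\sum_{\rm false}w_{uv}(w_{uv}-1)+o(t).$$
Dividing a $K$-set into $m\ge2$ parts of sizes $k_1,\dots,k_m$ separates
$$\tfrac12\sum_ik_i(K-k_i)\ge m(K-1)/2=m\lambda/\beta$$
pairs. By (5), the contributions to $\log_n\mathbb E\,n^{S(g)}$ are therefore bounded as follows.

- A tuple contributes at most $-\theta(1-m_Tg)-m_T\lambda\theta(1-\theta)=\phi_{m_T}-(1-g)\le-\epsilon-(1-g)$.
- A complete block contributes at most $(1-\theta)(1-m_Bg)-m_B\lambda\theta(1-\theta)=\phi_{m_B}-(m_B-1)g\le-(m_B-1)g$.
- An incomplete block contributes $-(m_B-1)g$.

Hence $\mathbb E\,n^{S(g)}\le n^{-(1-g)t-gj-\epsilon t+o(t)}$.

The tuples and their atoms can be chosen in at most $\binom ntK^{Kt}\le C^t(n/t)^t$ ways. To form the blocks, choose one representative atom for each, in at most $2^{Kt}$ ways. Then assign the other $j$ atoms to representatives, in at most $(Kt)^j$ ways. There are at most $2^{Kt}$ choices of signs. So there are at most $n^{o(t)}(n/t)^tt^j$ patterns, which proves (a). Keeping only the tuple terms proves (b). ∎

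### C. Completion of the Proof

Take any maximizer of (6). Form the bipartite graph whose vertices are the tuples and the estimated blocks, with an edge whenever they intersect. A component is *trivial* if it consists of one tuple and an identical block. Every other component is a pattern. The deterministic inequalities below hold on the event of Lemma 1.

*Trivial components.* If such a component $T$ has the wrong sign, then $\sum_{v\in T}\sigma_vh_v\le K\delta_n$. By (4), this holds for some $T$ with probability at most $n^{1-c/2+o(1)}$, which tends to zero because $c>2$.

For a pattern, let $F$ be its set of wrongly labeled rows, and let $\Lambda=-2\sum_{v\in F}\sigma_vh_v$. For a fixed pattern, $\Lambda$ is independent of $S(g)$. Every nontrivial component satisfies
$$H_B(\gamma)\ge-o(1)\ \text{ for all }B,\qquad \sum_BH_B(\gamma)+\Lambda\ge\sum_T\max\{G_T(\gamma),0\}-o(t). \tag{7}$$
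The first inequality holds because splitting $B$ into its atoms, with the same sign, cannot increase (6). For the second, replace the blocks of the component by its correctly labeled tuples, and split each tuple with $G_T(\gamma)<0$ into its atoms. This cannot increase (6) either.

*Components with $t\le n^\gamma$.* Take $g=\gamma$. Since $\theta\le\frac12\le\theta_B$, (7) implies
$$S(\gamma)+\tfrac12\Lambda\ge\tfrac12\Big(\sum_BH_B(\gamma)+\Lambda-\sum_T\max\{G_T(\gamma),0\}\Big)-o(t)\ge-o(t).$$
A component with $b$ blocks has $t+b$ vertices and $j+b$ edges. It is connected, so $j\ge t-1$, and hence $(n^\gamma/t)^{t-j}\le n^\gamma$. If $F\ne\emptyset$, then $\mathbb E\,n^{\Lambda/2}\le n^{-r/2}$ by (4). By Markov's inequality and Lemma 2(a), the probability that some component of this size contains a wrong label is at most
$$n^{\gamma-r/2}\sum_{t\ge1}(Kt+1)\,n^{-\epsilon t+o(t)}\to0. \tag{8}$$

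*Components with $t>n^\gamma$.* Take $g=\log_nt\in(\gamma,1]$, so that $n^g/t=1$. By Lemma 2(b) and Markov's inequality, w.h.p.
$$\sum_TG_T(g)>0 \tag{9}$$
simultaneously for all such $t$ and all patterns of size $t$.

Suppose that a component of size $t$ exists. Since $\sum_Bm_B=\sum_Tm_T$, the difference $\sum_BH_B(g)-\sum_TG_T(g)$ is nondecreasing in $g$. Thus (7) gives
$$\sum_BH_B(g)+\Lambda\ge\sum_TG_T(g)-o(t). \tag{10}$$
Split each block with $H_B(g)<0$ into its atoms, keeping its sign. The result is a pattern, possibly disconnected, with the same $G_T$ and $\Lambda$. It satisfies (10), and $H_B(g)\ge0$ for all its blocks. By (9), this pattern satisfies
$$S(g)+(1-\theta)\Lambda\ge(1-\theta)\Big(\sum_BH_B(g)+\Lambda\Big)-\theta\sum_TG_T(g)\ge(1-2\theta)\sum_TG_T(g)-o(t)\ge-o(t).$$
By (4), $\mathbb E\,n^{(1-\theta)\Lambda}\le1$. Lemma 2(a) now bounds the probability that such a pattern exists by $\sum_{t\ge1}(Kt+1)n^{-\epsilon t+o(t)}\to0$.

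Thus w.h.p. no row has a wrong label. ∎

When $\lambda>1$ we have $\gamma=0$, and (8) tends to zero even without the factor $n^{-r/2}$. So w.h.p. every component is trivial, for any $c>0$. This is the matching claim in Remark 1.

## VI. Proof of Theorem 2: Impossibility of Exact Community Recovery

We use two lemmas, proved in Section VIII. The first needs only the conditions on $d$ and $\rho$ in (1).

**Lemma 3 (Weak Tuples).** *Fix $a\in(0,1]$, $\eta\in(0,1)$ and $g>K\lambda a^2/(K-1)$, and let $L=\lceil n^g\rceil$. There is a law $\tilde P$ on $(\mathbb R^d)^K$ with the following properties.*

*(a) As measures, $P_\rho\ge n^{-K\lambda(1-a)^2-o(1)}\tilde P$.*

*(b) Take two independent cells, each consisting of $L$ i.i.d. tuples with law $\tilde P\mathsf T^3$. From each cell remove the first row of its first tuple. An observer receives, for each cell and each database, the remaining rows in uniformly random order. The observer also receives the two removed rows in uniformly random order. Every rule for assigning these two rows to their cells errs with probability at least $n^{-o(1)}$.*

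**Lemma 4 (Removing a Residual Mean).** *Fix $\eta\in(0,1)$. Let $\nu$ be uniform on the sphere of squared radius $A$ in $\mathbb R^{d-1}$, where $A=O(d/n)$ and $A^2=O(d\log n/n)$. Let $1\le N_1=O(n^{1-\eta})$ and $N_2=O(n^{\eta/4})$. Let the $w_v$ be independent standard Gaussian vectors, independent of $\nu$. Then the law of $(\nu+w_v)_{v\le N_1+N_2}$ changes by $o(1)$ in total variation if $\nu$ is omitted from the last $N_2$ vectors.*

The nodes are i.i.d. given $\mu$, so shuffling the first database together with its labels leaves the problem unchanged. We may therefore regard the observation as $K$ unordered sets of rows, and the task as labeling the first set. We will give the estimator additional information, including some labels. These labels remove the global sign ambiguity.

### A. Splitting the Mean

Let $\eta>0$ be a small constant, chosen below, and let $J=\lceil n^{\eta/4}\rceil$. Call the first $\lfloor n^{1-\eta}\rfloor$ nodes *active*. Reveal the tuples and labels of all other nodes. Let $\bar x$ be the average of $\sigma_vx_v$ over their rows, and put $\mathbf e=\bar x/\|\bar x\|$. Reveal also $\alpha=\langle\mu,\mathbf e\rangle$.

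As a function of $\mu$ on the sphere, the likelihood of the revealed tuples depends only on $\langle\mu,\bar x\rangle$. Given the revealed information, therefore,
$$\mu=\alpha\mathbf e+\nu,$$
where $\nu$ is uniform on the sphere of squared radius $R-\alpha^2$ in $\mathbf e^\perp$.

The vector $\bar x-\mu$ is centered Gaussian with covariance $(1+o(1))I_d/N$. So w.h.p. $\langle\mu,\bar x\rangle\sim R$, $\|\bar x\|^2\sim M$, and $\|\nu\|^2\le\|\bar x-\mu\|^2\le d/n$. Also $\|\nu\|^2\le R$. By (3), w.h.p.
$$\alpha^2=(r+o(1))\log n,\qquad \|\nu\|^2\le d/n,\qquad \|\nu\|^4=O(d\log n/n). \tag{11}$$
For the last bound, use $\|\nu\|^2\le d/n$ when $d\le n\log n$, and $\|\nu\|^2\le R$ otherwise. We condition on revealed information satisfying (11).

An active row has an *axial* coordinate $\langle x_v,\mathbf e\rangle$ and a *transverse* part $y_v\in\mathbf e^\perp$. Given the labels, the axial coordinates are independent of the transverse parts. The axial coordinates of a tuple with label $s$ have law $f_s=\mathcal N(s\alpha\mathbf 1,\Sigma_\rho)$.

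Put $\rho_0=\rho/(1-\eta)^3$ and $\lambda_0=\lambda/(1-\eta)^6$. We generate the transverse noise of a tuple by drawing an *initial noise* from $P_{\rho_0}$ in dimension $d-1$ and applying $\mathsf T$ three times. If $z_v^{(2)}$ is the result of the first two steps, then
$$y_v=\sigma_v\nu+\sqrt{1-\eta}\,z_v^{(2)}+\sqrt\eta\,w_v. \tag{12}$$

We will use the following consequence of Lemma 4.

$(\ast)$ *Suppose at most $KJ$ active rows are selected independently of $(\nu,w)$. Deleting $\sigma_v\nu$ from (12) on these rows changes the joint law of $(y_v)$ and all latent variables other than $\mu$, $\nu$ and $w$ by $o(1)$ in total variation.*

To see this, condition on those latent variables and apply Lemma 4 to the vectors $\sigma_v(y_v-\sqrt{1-\eta}\,z_v^{(2)})/\sqrt\eta$. Its hypotheses follow from (11).

### B. The Case $\lambda<1$

Here $r<2\gamma_*$. By Lemma 5(b) and continuity, we can fix $a\in(0,1]$, $g$ and $\eta$ such that
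$$\max\Big\{\frac r2,\ \frac{K\lambda_0a^2}{K-1}\Big\}<g<1-2\eta-K\lambda_0(1-a)^2. \tag{13}$$
Apply Lemma 3 with $(\rho_0,\lambda_0,d-1)$ in place of $(\rho,\lambda,d)$.

*Marks.* By Lemma 3(a), $P_{\rho_0}$ is a mixture in which $\tilde P$ has weight $n^{-K\lambda_0(1-a)^2-o(1)}$. Generate the initial noise from this mixture. Call a node *weak* if the component $\tilde P$ is used.

Let $I_s=[s\alpha,s\alpha+1]$. The density of $f_s$ is at least a positive constant on $I_s^K$. By (11), it is at least $n^{-r/2-o(1)}$ on the disjoint box $[0,1]\times I_s^{K-1}$. So $f_s$ is a mixture of three components:

- the uniform law on $I_s^K$, with constant weight;
- the uniform law on $[0,1]\times I_s^{K-1}$, with weight $n^{-r/2-o(1)}$;
- a remainder.

Call a node *plain* if the first component is used and *ambiguous* if the second is used.

*Cells.* For each label, (13) shows that the expected number of active nodes that are weak and plain is at least $n^{g+\eta}\gg JL$ for large $n$. The expected number that are weak and ambiguous is at least $n^\eta\gg J$. These counts are binomial. Hence w.h.p. we can select, using only labels and marks, disjoint cells $C_1^+,C_1^-,\dots,C_J^+,C_J^-$ as follows. The cell $C_i^s$ consists of $L$ weak nodes of label $s$, one ambiguous and the rest plain. Its *hidden row* is the row of the ambiguous node in the first database. Condition on the labels and marks of the node indices, which are not attached to the observed rows.

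Give the estimator:

1. the tuples and labels of all nodes outside the cells;
2. for each cell, its label and its non-hidden rows, in random order within each database;
3. for each $i$, the hidden rows of $C_i^+$ and $C_i^-$ in random order.

This determines the original observation. Exact recovery requires determining all $J$ orders in item 3.

By $(\ast)$, we may delete $\sigma_v\nu$ from the $2J$ hidden rows at a cost $o(1)$ in success probability. In the modified model, reveal $\nu$ as well. It can then be subtracted from all non-hidden rows, whose labels are known.

Within $C_i^s$, the axial coordinates of the non-hidden rows are i.i.d. uniform on $I_s$. Those of the hidden rows are i.i.d. uniform on $[0,1]$. They are independent of the transverse parts and of all the random orders, so they can be discarded. The same is true of the nodes outside the cells.

What remains is $J$ independent copies of the problem in Lemma 3(b). The probability of exact recovery is therefore at most
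$$\big(1-n^{-o(1)}\big)^J+o(1)\to0.$$

### C. The Case $\lambda>1$

Here $c<2$. Choose $\eta$ with $c/2<1-2\eta$. On $[0,1]^K$, both $f_+$ and $f_-$ have density at least $n^{-Kr/2-o(1)}=n^{-c/2-o(1)}$. We can therefore mark each active node with this probability, independently of its label, so that the axial coordinates of a marked node are uniform on $[0,1]^K$.

W.h.p. there are at least $J$ marked nodes. Select the first $J$, and reveal all tuples and all other labels. By $(\ast)$, delete $\sigma_v\nu$ from the selected rows. The $J$ remaining labels are now uniform and independent of everything observed. The success probability is at most $2^{-J}+o(1)\to0$. ∎

## VII. Proof of Lemma 1

All estimates in this section hold w.h.p., uniformly over rows. We use (3) and Lemma 7(a) throughout. In particular, $\sqrt{M\log n}\asymp R$ and $d\rho\asymp\sqrt{d\log n}=O(R\sqrt n)$.

*The coupling.* Let $\zeta_v=\sigma_vz_v$. Labels are constant on tuples, so $(\zeta_v)$ has the law of $(z_v)$. Let $\bar\zeta=N^{-1}\sum_v\zeta_v$ and
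$$\bar x=\mu+\bar\zeta=N^{-1}\sum_v\sigma_vx_v.$$
All rows of $\Sigma_\rho$ have the same sum, so the residuals $(\zeta_v-\bar\zeta)_v$ are independent of $\bar\zeta$. Take an independent copy $\bar\zeta'$ of $\bar\zeta$, and set $\zeta'_v=\zeta_v-\bar\zeta+\bar\zeta'$. Then $(\zeta'_v)$ has the law of $(z_v)$ and is independent of $\bar x$.

Let $\mathbf e=\bar x/\|\bar x\|$ and $\xi'_v=\langle\zeta'_v,\mathbf e\rangle$. Take an independent copy $\xi''$ of $\xi'$, and define
$$\tilde z_v=\sigma_v\big(\zeta'_v+(\xi''_v-\xi'_v)\mathbf e\big).$$
By rotation invariance, $(\tilde z_v)$ has the law of $(z_v)$ and is independent of $\xi'$. Define $\xi$ by applying $\Sigma_\rho^{-1/2}$ to $\xi'$ on each tuple. Then $\xi$ is standard Gaussian, $\max_v|\xi_v|=O(\sqrt{\log n})$, and $\max_v|\xi_v-\xi'_v|=o(\sqrt{\log n})$.

*Pair scores.* Set $\hat\ell_{uv}=\rho\langle x_u,x_v\rangle/\log n-\beta$. We have
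$$\sigma_u\sigma_v\big(\langle x_u,x_v\rangle-\langle\tilde z_u,\tilde z_v\rangle\big)=R+\langle\mu,\zeta_u+\zeta_v\rangle+\langle\bar\zeta-\bar\zeta',\zeta_u+\zeta'_v\rangle+\xi'_u\xi'_v-\xi''_u\xi''_v.$$
The third term equals $\langle\zeta_u,\zeta_v\rangle-\langle\zeta'_u,\zeta'_v\rangle$. It has mean zero, so it is $O(\sqrt{d\log n/n})$. Thus every term is $O(R)$, and $|\hat\ell_{uv}-\ell_{uv}|=O(\rho R/\log n)=o(1)$.

*Label scores with an oracle.* Let $\bar x_{-v}=\bar x-\sigma_vx_v/N$. Since $\sigma_vx_v=\bar x+\zeta'_v-\bar\zeta'$,
$$\sigma_v\langle x_v,\bar x_{-v}\rangle=\|\bar x\|^2+\|\bar x\|\xi'_v-\langle\bar\zeta',\bar x\rangle-\|x_v\|^2/N.$$
Here $\|\bar x\|^2=M+o(R)$, $\|x_v\|^2/N=d/N+o(R)$, and $\langle\bar\zeta',\bar x\rangle=O(\sqrt{M\log n/n})=o(R)$. Also $\|\bar x\|\sim R/\sqrt{r\log n}$. Hence
$$\frac rR\langle x_v,\bar x_{-v}\rangle=h_v+o(1). \tag{14}$$

*Removing the oracle.* We use a spectral start and a leave-one-out argument, in the spirit of [5], [6]. Let $X$ be the $N\times d$ matrix of all rows, and let $\sigma_V=(\sigma_v)_{v\in V}$. By Lemma 7(b),
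$$\|XX^\top-dI-R\sigma_V\sigma_V^\top\|_{\rm op}=O\big(n\sqrt R+\sqrt{nd}+n+d\rho\big)=o(nR).$$
The same bound holds for every principal submatrix. It also gives $\|X\|_{\rm op}^2=O(NM)$.

Let $s^{(v)}$ be the sign vector of a top eigenvector of $XX^\top$ with row and column $v$ deleted. By the Davis–Kahan theorem [11, Theorem 4.5.5], $\varsigma_vs^{(v)}$ has $o(n)$ wrong signs, uniformly in $v$, where $\varsigma_v=\operatorname{sgn}\sum_{u\ne v}s_u^{(v)}\sigma_u$. Define
$$\Delta_v=N^{-1}\sum_{u\ne v}\big(\varsigma_vs^{(v)}_u-\sigma_u\big)x_u.$$
Then $\|\Delta_v\|=o(\sqrt M)$. Since $\max_u|\langle\mu,x_u\rangle|=O(R)$, we also have $\langle\mu,\Delta_v\rangle=o(R)$.

The vector $\Delta_v$ is a function of the rows other than $v$. Given those rows, $z_v$ is Gaussian with covariance at most $I_d$. Its mean is $\rho/(1+(K-2)\rho)$ times the sum of the other noise vectors in its tuple, and so has norm $O(\rho\sqrt d)=O(\sqrt{\log n})$. Therefore $|\langle z_v,\Delta_v\rangle|=O(\sqrt{\log n})\|\Delta_v\|=o(R)$, and
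$$\langle x_v,\Delta_v\rangle=o(R). \tag{15}$$

Finally, fix a row $v_0$. Flip each $s^{(v)}$, if necessary, so that it agrees with $s^{(v_0)}$ on a majority of their common entries. Afterwards all $\varsigma_v$ equal one sign $\varsigma$. Set
$$\hat h_v=\frac r{RN}\sum_{u\ne v}s_u^{(v)}\langle x_u,x_v\rangle.$$
Then $\varsigma\hat h_v=\frac rR\langle x_v,\bar x_{-v}+\Delta_v\rangle=h_v+o(1)$ by (14) and (15). ∎

## VIII. Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

Let $\delta=(\log n)^{-1/4}$. Let $\mathcal E$ be the set of tuples satisfying
$$\big|\|z^k\|^2-d\big|\le\delta d\quad\text{for all }k,\qquad |\langle z^k,z^l\rangle-a\rho d|\le\delta\rho d\quad\text{for all }k\ne l.$$
Define $\tilde P=P_0(\,\cdot\mid\mathcal E)$. By Chebyshev's inequality, $P_{a\rho}(\mathcal E)\to1$.

*Part (a).* Let $U=\mathbf 1\mathbf 1^\top-I_K$ and fix $\kappa\in(0,1]$. Then
$$\log\det\Sigma_{\kappa\rho}=-\binom K2\kappa^2\rho^2+O(\rho^3),\qquad \Sigma_{\kappa\rho}^{-1}=I-\kappa\rho U+\kappa^2\rho^2U^2+O(\rho^3).$$
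Since $\binom K2\beta=K\lambda$, it follows that, uniformly on $\mathcal E$,
$$\log\frac{dP_{\kappa\rho}}{dP_0}=\binom K2d\rho^2\Big(\frac{\kappa^2}2+a\kappa-\kappa^2+o(1)\Big)=\big(K\lambda(2a\kappa-\kappa^2)+o(1)\big)\log n.$$
Taking $\kappa=a$ gives
$$P_0(\mathcal E)=n^{-K\lambda a^2+o(1)}. \tag{16}$$
Taking $\kappa=1$ gives $P_\rho\ge n^{K\lambda(2a-1)-o(1)}P_0(\mathcal E)\tilde P$, which proves (a).

*Part (b), step 1: a shuffled cell is close to noise.* Let $\mathsf P$ be the law of $L$ i.i.d. tuples from $\tilde P$ after each of the $K$ databases is independently shuffled. Let $\mathsf Q$ be the standard Gaussian law on the same space. We claim that
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=o(L\log n). \tag{17}$$

For a partition $\Pi$ of the $KL$ rows into complete blocks, let $\mathcal E_\Pi$ be the event that every block lies in $\mathcal E$. Then
$$\frac{d\mathsf P}{d\mathsf Q}=P_0(\mathcal E)^{-L}\,\mathbb E_\Pi\mathbf 1_{\mathcal E_\Pi},$$
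where $\Pi$ is uniform among the $(L!)^{K-1}$ such partitions.

Let $\operatorname{ov}(\Pi,\Pi')$ be the number of pairs of rows that share a block in both $\Pi$ and $\Pi'$. On $\mathcal E_\Pi\cap\mathcal E_{\Pi'}$, there are $2L\binom K2-\operatorname{ov}(\Pi,\Pi')$ specified pairs with inner product at least $(a-\delta)\rho d$. Apply Markov's inequality and Lemma 6, with $\kappa=0$ and weight $a$ on these pairs. This gives
$$\mathsf Q(\mathcal E_\Pi\cap\mathcal E_{\Pi'})\le n^{-2LK\lambda a^2+\beta a^2\operatorname{ov}(\Pi,\Pi')+o(L)}.$$
By (16), for independent uniform $\Pi$ and $\Pi'$,
$$\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P}{d\mathsf Q}\Big)^2\le n^{o(L)}\,\mathbb E\,n^{\beta a^2\operatorname{ov}(\Pi,\Pi')}.$$

Fix $\Pi$. There are at most $K^{KL}$ possibilities for the common refinement of $\Pi$ and $\Pi'$. Consider one with $KL-j$ parts, of sizes $k_i\le K$. Then
$$\operatorname{ov}(\Pi,\Pi')=\sum_i\binom{k_i}2\le\frac{Kj}2,\qquad\text{so}\qquad n^{\beta a^2\operatorname{ov}(\Pi,\Pi')}\le n^{jK\lambda a^2/(K-1)}\le L^j.$$
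Exactly $L$ parts contain a row of the first database, and $\Pi'$ is determined by attaching every other part to one of these. So this refinement has probability at most
$$L^{(K-1)L-j}/(L!)^{K-1}\le3^{KL}L^{-j}.$$
The second moment is thus at most $n^{o(L)}(3K)^{KL}=n^{o(L)}$. Jensen's inequality gives (17).

*Step 2: one row given the others.* Let $f$ be the density of $\mathsf P\mathsf T$ with respect to $\mathsf Q$. By Lemma 8(a),
$$\sum_v\mathbb E_{\mathsf P\mathsf T}\|\nabla_v\log f\|^2\le\frac2\eta\mathrm{KL}(\mathsf P\|\mathsf Q),$$
where $\nabla_v$ is the gradient in row $v$. The $L$ rows of the first database contribute equally to this sum.

Fix one such row $v$, and let $\pi$ be its conditional law under $\mathsf P\mathsf T$ given all the other rows. The density of $\pi$ with respect to $Q=\mathcal N(0,I_d)$ is proportional to $f$ as a function of row $v$. Lemma 8(b) and (17) give
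$$\mathbb E\,\mathrm{KL}(\pi\|Q)\le\frac12\mathbb E_{\mathsf P\mathsf T}\|\nabla_v\log f\|^2\le\frac{\mathrm{KL}(\mathsf P\|\mathsf Q)}{\eta L}=o(\log n). \tag{18}$$

*Step 3: the test.* The tuples in a cell are exchangeable, and $\mathsf T$ commutes with shuffling. So the removed row and the shuffled remaining rows have the joint law of row $v$ and the other rows under $\mathsf P\mathsf T^3$.

Give the observer the remaining rows after only one application of $\mathsf T$. This can only help, because the other two applications can be simulated. Given these rows, the removed rows are independent with laws $\pi_+\mathsf T^2$ and $\pi_-\mathsf T^2$, where $\pi_+$ and $\pi_-$ are independent copies of $\pi$. The divergence between the laws of the observation under the two orders is
$$\mathbb E\big[\mathrm{KL}(\pi_+\mathsf T^2\|\pi_-\mathsf T^2)+\mathrm{KL}(\pi_-\mathsf T^2\|\pi_+\mathsf T^2)\big]\le\frac8\eta\,\mathbb E\,\mathrm{KL}(\pi\|Q)=o(\log n).$$
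Here we used data processing, Lemma 8(c) and (18). By Lemma 8(d), every rule errs with probability at least $n^{-o(1)}$. ∎

### B. Proof of Lemma 4

Let $\bar y$ be the average of the first $N_1$ vectors. Put $\mathbf e'=\bar y/\|\bar y\|$ and $\alpha'=\langle\nu,\mathbf e'\rangle$. The component of $\bar y$ orthogonal to $\nu$ shows that w.h.p. $\|\bar y\|^2\ge d/(2N_1)$. Also $\langle\nu,\bar y\rangle\sim\mathcal N(A,A/N_1)$. Hence w.h.p.
$$\alpha'^2=O\Big(\frac{N_1A^2+A\log n}d\Big)=O(n^{-\eta}\log n).$$

Condition on the first $N_1$ vectors and on $\alpha'$. Their joint law is the same in both models. Then $\nu-\alpha'\mathbf e'$ is uniform on a sphere of squared radius at most $A$ in dimension $d-2$. Let $\nu_1,\nu_2$ be independent draws from the conditional law of $\nu$. The $\chi^2$ divergence of the last $N_2$ vectors from pure noise satisfies
$$1+\chi^2=\mathbb E\exp\big(N_2\langle\nu_1,\nu_2\rangle\big)\le\exp\Big(N_2\alpha'^2+\frac{N_2^2A^2}{2(d-2)}\Big),$$
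by Lemma 7(c). W.h.p. the right side is $1+o(1)$. Averaging the conditional total variation distances proves the lemma. ∎

## IX. Technical Tools

**Lemma 5 (The Threshold Function).**

*(a) Suppose that $\lambda>1$ and $\gamma=0$, or that $1-1/K<\lambda<1$ and $\gamma_*<\gamma\le1$. Then there is $\epsilon>0$ such that, for every $g\in[\gamma,1]$, (5) holds for some $\theta\in[0,1/2]$.*

*(b) If $\lambda<1$ and $r<2\gamma_*$, there is $a\in(0,1]$ with*
$$\max\Big\{\frac r2,\frac{K\lambda a^2}{K-1}\Big\}<1-K\lambda(1-a)^2.$$

*Proof.* For $\lambda>1$, write
$$\phi_m(g,\theta)=(g+\theta-1)(m\theta-1)-m(\lambda-1)\theta(1-\theta).$$
Let $\theta$ be the point of $[1/K,1/2]$ nearest to $1-g$. The first term is then nonpositive for $2\le m\le K$, so $\phi_m\le-(\lambda-1)/K$.

For $1-1/K\le\lambda<1$, let
$$\theta_*=\frac1K\Big(1-\sqrt{(K-1)(1-\lambda)/\lambda}\Big)\in[0,1/K).$$
Substitution in (2) gives
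$$1-K\lambda\theta_*^2=\gamma_*=\frac{K\lambda(1-\theta_*)^2}{K-1}. \tag{19}$$
Hence $K\gamma_*-1=K\lambda(1-2\theta_*)$, and so $\phi_K(\gamma_*,\theta_*)=0$. Since $1-\theta_*\ge(K-1)/K$, (19) also gives $\gamma_*\ge\lambda(1-\theta_*)$. Thus, for $g\ge\gamma$,
$$\phi_m(g,\theta_*)\le\phi_K(g,\theta_*)=-(1-K\theta_*)(g-\gamma_*)\le-(1-K\theta_*)(\gamma-\gamma_*).$$
This proves (a).

For (b), take $a=1$ if $\lambda<1-1/K$. Otherwise, consider the function
$$\theta\mapsto1-K\lambda\theta^2-\frac{K\lambda(1-\theta)^2}{K-1}.$$
By (19) it vanishes at $\theta_*$, and its derivative there is $2K\lambda(1-K\theta_*)/(K-1)>0$. Also $1-K\lambda\theta_*^2>r/2$. Take $a=1-\theta$ with $\theta$ slightly larger than $\theta_*$. ∎

**Lemma 6 (Moment Generating Function of Pair Scores).** *Let $(z_v)$ consist of $t$ independent tuples with law $P_{\kappa\rho}$, where $\kappa\in\{0,1\}$. Let $w_{uv}$ be weights on unordered pairs of distinct rows, with $\max_u\sum_v|w_{uv}|\le2K$. As $\rho\to0$, uniformly in $t$ and $w$,*
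$$\log\mathbb E\exp\Big(\rho\sum w_{uv}\langle z_u,z_v\rangle\Big)=d\rho^2\Big(\kappa\sum_{\rm true}w_{uv}+\frac12\sum w_{uv}^2\Big)+O(td\rho^3).$$

*Proof.* Let $W$ be the symmetric matrix of weights, with zero diagonal, and let $\Sigma=I_t\otimes\Sigma_{\kappa\rho}$. We have $\|W\|_{\rm op}\le2K$ and $\|\Sigma-I\|_{\rm op}\le K\rho$. The left side equals
$$-\frac d2\log\det(I-\rho W\Sigma)=\frac d2\Big(\rho\operatorname{tr}(W\Sigma)+\frac{\rho^2}2\operatorname{tr}\big((W\Sigma)^2\big)+O(t\rho^3)\Big).$$
Finally, $\operatorname{tr}(W\Sigma)=2\kappa\rho\sum_{\rm true}w_{uv}$ and $\operatorname{tr}((W\Sigma)^2)=2\sum w_{uv}^2+O(t\rho)$. ∎

**Lemma 7 (Standard Concentration Bounds; see [11, Chapters 2–4]).**

*(a) Let $y,y'\in\mathbb R^d$ have i.i.d. centered jointly Gaussian coordinate pairs, with variances $s^2$ and $s'^2$. If $d\ge\log n$, then $|\langle y,y'\rangle-\mathbb E\langle y,y'\rangle|\le Css'\sqrt{d\log n}$ with probability $1-O(n^{-3})$.*

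*(b) If $Z\in\mathbb R^{N\times d}$ has i.i.d. columns $\mathcal N(0,\Sigma)$, then $\|ZZ^\top-d\Sigma\|_{\rm op}\le C\|\Sigma\|_{\rm op}(\sqrt{Nd}+N)$ with probability at least $1-2\exp(-N)$.*

*(c) If $y$ is uniform on the unit sphere of $\mathbb R^D$, then $\mathbb E\exp(sy_1)\le\exp(s^2/(2D))$ for all real $s$.*

**Lemma 8 (Information Inequalities).** *Let $Q$ be a standard Gaussian law in any dimension, and write $\mathcal I(P)=\mathbb E_P\|\nabla\log(dP/dQ)\|^2$.*

*(a) If $dP/dQ$ is bounded, then $\mathcal I(P\mathsf T)\le\frac2\eta\mathrm{KL}(P\|Q)$.*

*(b) If $dP/dQ$ is smooth and positive, then $\mathrm{KL}(P\|Q)\le\frac12\mathcal I(P)$.*

*(c) $\mathrm{KL}(P\mathsf T\|P'\mathsf T)\le\frac2\eta\big(\mathrm{KL}(P\|Q)+\mathrm{KL}(P'\|Q)\big)$.*

*(d) Under a uniform prior, every test between two laws $P$ and $P'$ has error probability at least $\frac14\exp(-\mathrm{KL}(P\|P'))$.*

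*Proof.* The channel $\mathsf T$ is the Ornstein–Uhlenbeck semigroup at time $-\frac12\log(1-\eta)\ge\eta/2$. Along this semigroup, the relative entropy has derivative $-\mathcal I$ by de Bruijn's identity, and $\mathcal I$ is nonincreasing [12, Chapter 5]. This gives (a). Part (b) is Gross's logarithmic Sobolev inequality [12, Chapter 5].

For (c), joint convexity of $\mathrm{KL}$, applied to an optimal coupling, gives $\mathrm{KL}(P\mathsf T\|P'\mathsf T)\le W_2^2(P,P')/(2\eta)$, where $W_2$ is the quadratic Wasserstein distance. Now use the triangle inequality and Talagrand's inequality $W_2^2(P,Q)\le2\mathrm{KL}(P\|Q)$ [12, Chapter 9]. Part (d) is the Bretagnolle–Huber inequality [13, Lemma 2.6]. ∎
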